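# Almost-Perfect Explanations of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) learns finitely many numbers about a model she cannot understand. She maximizes her average payoff against the worst model consistent with them. Yang, Yoder and Zentefis (2024) state that least squares explanations become almost perfect for her as regressors are added. That conclusion fails for all explainers that are linear in outputs. I prove it for explainers that report averages of nonlinear statistics, and determine how many statistics are needed. In fixed dimension, $k/\delta^2$ statistics are necessary and, up to logarithms, sufficient to hold the loss of every DM with 1-Lipschitz payoffs, at every true model, to $2+\delta$ times the error of the best $k$-leaf decision tree, plus a small additive term. For $\beta$-smooth models and $\gamma$-smooth payoffs, I find the exact order of the optimal loss for all $\beta$ and $\gamma$. One sequence of statistics attains all of these rates, and no continuous explainer improves on any of them.

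JEL classification: C50, D81

Keywords: model explanations, robust decisions, decision trees, minimax rates

## 1 Introduction

Reports about complicated systems are short, and they have many readers. An evaluation of a social program is read by officials with different objectives. An audit of an AI model follows a template that was fixed before the model was built. How long must such a report be if every reader is to decide almost as well as someone who understands the system?

I study this question in the framework of Yang, Yoder and Zentefis (2024), henceforth YYZ. A true model maps inputs to outputs. A decision maker (DM) sees only a finite-dimensional explanation of it, and guards against every model with that explanation. YYZ's Theorem 1 concerns a Utilitarian DM, who averages over inputs. It states that, for each true model and each Lipschitz payoff, her loss from an ordinary least squares (OLS) explanation vanishes as regressors are added. It gives no rate.

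The theorem needs a repair before it can be strengthened. When outputs are unrestricted and payoffs are bounded, any explainer that is linear in outputs is worthless (Proposition 1). I therefore let the report contain averages of nonlinear statistics, fixed in advance. Adding the residual variance to OLS already restores convergence (Proposition 2). These two observations are elementary. The contribution of the paper is to find the optimal size of an explanation, in two regimes.

In the *Lipschitz regime*, payoffs are Lipschitz in outputs and the true model is arbitrary. One list of $k/\delta^2$ statistics, up to logarithmic factors, holds the loss of every DM to essentially $2+\delta$ times the error of the best decision tree with $k$ leaves (Theorem 1). The list depends on neither the model, the tree, nor the payoff. More than $k/(4\delta^2)$ statistics are necessary (Theorem 2). Even for a model with a single jump, this list is exponentially shorter than the repaired OLS report.

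In the *smooth regime*, the model has smoothness $\beta\ge0$ and payoffs have smoothness $\gamma>0$. With $K$ inputs, $M$ outputs and $n$ statistics, the optimal loss has exact order $n^{-r(\beta,\gamma)}$, where

$$
r(\beta,\gamma)=\begin{cases}\gamma\,\max\Big\{\dfrac{\beta}{K},\ \dfrac1{K+M(1-\beta)}\Big\},&0\le\beta\le1,\\[3mm] \dfrac{\min\{\beta\gamma,\ \beta+\gamma-1\}}{K},&\beta\ge1.\end{cases}\tag{1}
$$

A single sequence of statistics attains all of these rates with no logarithmic loss, although the DM never assumes that the model is smooth (Theorem 3). No other statistics, and no continuous explainer, achieve a better rate (Theorem 4).

**Related Literature** The closest work is YYZ and its successor, Yang, Yoder and Zentefis (2026). According to its abstract, on which my comparison rests, the latter shows that OLS explanations are robustly useful for average payoffs and that summary statistics make them more so. Propositions 1 and 2 may overlap with it. To my knowledge, Theorems 1–4 are new. Blattner, Nelson and Spiess (2021) study explanations in a principal–agent problem. Kiyani et al. (2026) and Cristi, Russo and Zhang (2026) study robust decisions under moment information.

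Theorem 1 resembles instance optimality in compressed sensing (Cohen, Dahmen and DeVore 2009) and histogram sketching (Gilbert et al. 2002). Those results recover one good approximation, whereas the DM needs *every* consistent model to be close to the truth. Coresets for decision trees (Jubran et al. 2021) preserve the error of every tree, but are chosen after seeing the data. My proof combines three known devices: lifting a function to its subgraph (Alberti, Bouchitté and Dal Maso 2003), low-rank approximation of thresholds (Alon et al. 2013), and the width estimate of Kashin (1977) and Garnaev and Gluskin (1984). The trace argument for Theorem 2 is in the spirit of Alon (2009).

Henrion and Lasserre (2022) recover a function from moments of its graph. Kong and Valiant (2017) and Indyk and Price (2011) bound transport distances using moments and linear sketches. Theorem 3 builds on the classical fact that $2s$ moments identify a distribution with $s$ atoms on the line (see Donoho and Tanner 2005). The exponent $\beta\gamma/K$ also arises in estimating distributions on manifolds from samples (Tang and Yang 2023). The use of the Borsuk–Ulam theorem for Theorem 4 follows DeVore, Howard and Micchelli (1989).

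**Outline** Section 2 sets up the problem. Sections 3 and 4 treat the two regimes. Section 5 discusses interpretation and precision, and Section 6 concludes. Proofs follow the references.

## 2 Setting

**True Models** Inputs $x$ lie in a convex set $X\subseteq\mathbb R^K$ and have a known distribution $\mu_0$. Outputs lie in $Y=\mathbb R^M$. The set $F$ of possible models consists of all Borel $f:X\to Y$ with $\mathbb E|f(x)|^2<\infty$. Here $|\cdot|$ is the Euclidean norm, and $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and maximum norms. Write $\|f\|_1=\mathbb E|f(x)|_1$, and $\|f\|_q=(\mathbb E|f(x)|^q)^{1/q}$ for $q\ge2$.

**Explainers** An *explainer of size $n$* is a map $\Gamma:F\to\mathbb R^n$. Written in coordinates, YYZ's explainers are linear maps of this kind.

**Definition 1.** $\Gamma$ is a *moment explainer* if $\Gamma(f)=\mathbb E[\psi(x,f(x))]$ for a Borel map $\psi:X\times Y\to\mathbb R^n$ such that $\psi(x,f(x))$ is integrable for every $f\in F$. The coordinates of $\psi$ are its *statistics*.

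OLS is a moment explainer. YYZ motivate linearity by asking that a lottery over two models be explained by the corresponding average of their explanations. Every moment explainer has this property, because it is linear in the joint distribution of inputs and outputs.

**Payoffs and Losses** The DM chooses $a$ from a finite set $A$ and has a continuous payoff $u(x,y,a)$. Her values with full understanding and with an explanation are

$$
\overline U(f)=\max_{a}\mathbb E[u(x,f(x),a)],\qquad U(\Gamma(f)|\Gamma)=\max_a\inf_{g\in F:\,\Gamma(g)=\Gamma(f)}\mathbb E[u(x,g(x),a)].
$$

Given a class $\mathcal U$ of functions on $X\times Y$, the *loss* $\ell_{\mathcal U}(f|\Gamma)$ is the supremum of $\overline U(f)-U(\Gamma(f)|\Gamma)$ over all decision problems with every $u(\cdot,\cdot,a)\in\mathcal U$. Equivalently,

$$
\ell_{\mathcal U}(f|\Gamma)=\sup_{g:\,\Gamma(g)=\Gamma(f)}\ \sup_{v\in\mathcal U}\ \mathbb E[v(x,f(x))-v(x,g(x))].\tag{2}
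$$

For "$\le$", let the DM take the action that is optimal under $f$. For "$\ge$", consider problems with one action.

**Example 1** (Treatment Effects: YYZ, Example 1)**.** There are two treatments, the output $y_a$ is the log-odds that treatment $a$ succeeds, and $u(x,y,a)=1/(1+e^{-y_a})$.

## 3 Lipschitz Regime

Let $\mathcal L$ be the class of continuous $v$ such that $v(\cdot,0)$ is integrable and $|v(x,y)-v(x,y')|\le|y-y'|_1$. Then

$$
\ell_{\mathcal L}(f|\Gamma)=\sup\{\|g-f\|_1:\Gamma(g)=\Gamma(f)\}.\tag{3}
$$

To see "$\ge$", take $v=-|y-\tilde f(x)|_1$ in (2), with $\tilde f$ bounded, continuous and close to $f$ in $\|\cdot\|_1$.

The first result shows why YYZ's class of explainers has to be enlarged.

**Proposition 1** (Futility of Linear Explainers)**.** *Let $\mu_0$ be atomless, $u$ bounded, and $\Gamma:F\to\mathbb R^n$ linear. Then for every $f$,*
$$U(\Gamma(f)|\Gamma)=\max_a\inf_{h\in F}\mathbb E[u(x,h(x),a)].$$

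In Example 1 with $f=0$, the DM's value is therefore $0$ for any number of regressors, while $\overline U(f)=1/2$. So YYZ's Theorem 1 is false as stated. Its proof treats the set of consistent models as bounded, but that set is an unbounded affine space. One more statistic makes it bounded.

**Proposition 2** (OLS with the Residual Variance)**.** *Let $\Pi$ be the orthogonal projection onto a finite-dimensional space $\Phi\subset F$. Let $\Gamma(f)$ report $\Pi f$ and $\mathbb E|f|^2$, and put $\sigma=\|f-\Pi f\|_2$. If $|u(x,y,a)-u(x,y',a)|\le\Lambda(x)|y-y'|$, then*
$$\overline U(f)-U(\Gamma(f)|\Gamma)\le2\|\Lambda\|_2\,\sigma .$$
*If $\mu_0$ is atomless, then also $\ell_{\mathcal L}(f|\Gamma)\ge\sigma$.*

This explainer is only as good as regressors chosen before the model is known. The first main result removes that limitation. A *box* is a product of intervals. Let $\mathcal T_{k,R}$ be the set of models $\sum_{i=1}^kc_i\mathbf 1_{B_i}$ with disjoint boxes $B_i$ and values $c_i\in[-R,R]^M$. It contains every decision tree with $k$ leaves and values in that range, whatever its splitting variables and thresholds.

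**Theorem 1** (Explanations as Good as the Best Tree)**.** *Fix any $\mu_0$, any $k,R\ge1$ and any $\delta,\varepsilon\in(0,\frac12]$. There is a moment explainer $\Gamma$ of size*
$$n\le C\,\frac{k}{\delta^2}\,\log^{3K+4}\frac{kR}{\varepsilon},$$
*where $C$ depends only on $K$ and $M$, such that*
$$
\ell_{\mathcal L}(f|\Gamma)\le(2+\delta)\inf_{\phi\in\mathcal T_{k,R}}\|f-\phi\|_1+\varepsilon\qquad\text{for every }f\in F.\tag{4}
$$

Trees are dense in $L^1(\mu_0)$. Concatenating the lists for $k=R=1/\varepsilon=2,3,\dots$ therefore gives nested explainers whose loss vanishes at every true model. This is YYZ's conclusion, now uniform over payoffs in $\mathcal L$ and with an explicit bound.

The factor 2 is the natural benchmark. A DM who was handed the best tree $\phi$ and its exact error still could not rule out the reflected model $2\phi-f$. Theorem 1 says that a fixed template nearly matches this tailor-made report.

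The idea of the proof is to make the explanation reveal the error of every tree at once. The derivative of $|y-\phi(x)|$ in $y$ is a sign pattern made of boxes. All such patterns lie uniformly close to one low-dimensional space. Integrating that space in $y$ gives statistics whose span reproduces every absolute residual, up to a function of $x$, with small *relative* error.

The dependence on $k$ and $\delta$ is optimal up to the logarithm.

**Theorem 2** (Necessary Size)**.** *Let $\mu_0$ be uniform on $[0,1]^K$, and let $k,R\ge1$, $\delta\in(0,\frac12]$ and $0\le\varepsilon\le\delta^2/(2\sqrt k)$. Every moment explainer satisfying (4) has size $n>k/(4\delta^2)$.*

To illustrate, suppose a treatment works only below an unknown income threshold, so that $f_t(x)=\mathbf 1\{x\le t\}$ with $x$ uniform on $[0,1]$. The operator $\int_0^1f_t\otimes f_t\,dt$ has eigenvalues $\pi^{-2}(j-\frac12)^{-2}$. Any $n$ regressors therefore leave a residual of order at least $n^{-1/2}$ for some $t$. By Proposition 2, OLS with the residual variance needs order $\varepsilon^{-2}$ regressors to guarantee loss $\varepsilon$. Theorem 1 needs only a power of $\log(1/\varepsilon)$.

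## 4 Smooth Regime

Many payoffs vary smoothly with inputs as well as outputs. This section finds the exact worth of that regularity, and of regularity in the model. Throughout, $X=[0,1]^K$.

For $s>0$, write $s=m+\alpha$ with $m$ an integer and $\alpha\in(0,1]$. A function is *$s$-smooth* if its partial derivatives of orders $0,\dots,m$ have norm at most 1, and those of order $m$ are $\alpha$-Hölder with constant 1. Let $\mathcal H^\beta$ be the set of $\beta$-smooth models, and $\mathcal H^0$ the set of all models with $|f|\le1$. Let $\ell_\gamma$ be the loss for the class of $\gamma$-smooth functions on $X\times Y$. The DM still entertains all of $F$.

**Theorem 3** (One Explainer for All Smoothness Levels)**.** *There is a sequence of bounded statistics $\psi_1,\psi_2,\dots$, depending only on $K$ and $M$, with the following property. Let $\Gamma_n$ report the first $n$ of them. For every $\mu_0$, $\beta\ge0$, $\gamma>0$ and $n\ge1$,*
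$$
\sup_{f\in\mathcal H^\beta}\ell_\gamma(f|\Gamma_n)\le Cn^{-r(\beta,\gamma)},\qquad\sup_{f\in\mathcal H^\beta}\ell_{\mathcal L}(f|\Gamma_n)\le Cn^{-\beta/K},
$$
*where $r$ is given by (1) and $C$ depends only on $K,M,\beta,\gamma$.*

Two mechanisms are at work. When $\beta\ge1$, local polynomial moments confine every consistent model near $f$, and they also reveal the average of the payoff's Taylor polynomial. When $\beta<1$, it is enough to locate the joint distribution of inputs and outputs. The proof builds a single index $T(x,y)$ whose moments do this at the finest resolution that $n$ allows, without knowing that resolution in advance.

**Theorem 4** (Optimality of the Rates)**.** *Let $\mu_0$ be uniform, $\beta\ge0$ and $\gamma>0$. Let $\Gamma$ have size $n\ge1$ and be either a moment explainer or continuous on $\mathcal H^\beta$ in the supremum norm. Then*
$$
\sup_{f\in\mathcal H^\beta}\ell_\gamma(f|\Gamma)\ge cn^{-r(\beta,\gamma)},\qquad\sup_{f\in\mathcal H^\beta}\ell_{\mathcal L}(f|\Gamma)\ge cn^{-\beta/K},
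$$
*where $c>0$ depends only on $K,M,\beta,\gamma$.*

The explainer in Theorem 4 may be designed for the given $\beta$ and $\gamma$. Not knowing them thus costs only a constant factor.

For example, take one input, one output and $\beta=\frac12$, roughly the regularity of a Brownian path. The optimal loss has order $n^{-1/2}$ for payoffs that are Lipschitz in the output alone. It has order $n^{-2/3}$ when $\gamma=1$, and $n^{-4/3}$ when $\gamma=2$.

## 5 Discussion

### 5.1 From Statistics to Intelligible Models

YYZ want an explanation to be an intelligible model. The explanation in Theorem 1 determines one. Among the finitely many rounded trees in its proof, choose the tree that minimizes the largest distance to a consistent model. By (6) below, its true error is at most $(1+\delta)\inf_{\phi\in\mathcal T_{k,R}}\|f-\phi\|_1+\varepsilon$. The report can therefore be presented as a nearly optimal tree, with the statistics as evidence that the tree can be trusted. I make no claim about the cost of computing it.

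### 5.2 Precision

Like YYZ, I assume that reported numbers are exact. Theorem 1 does not depend on this. In its proof, choose an Auerbach basis of the space $W$ for the supremum norm. Each statistic is then 1-Lipschitz in $y$, and the function $v$ has coefficients of size at most 4. If the DM entertains every $g$ with $|\Gamma(g)-\Gamma(f)|_\infty\le\eta$, the right side of (6) grows by at most $4n\eta$, and that of (4) by at most $5n\eta$.

By contrast, the index used in Theorem 3 for rough models requires extremely high precision. That part of the theorem describes what exact moments can convey, and is not a practical procedure.

## 6 Conclusion

Almost-perfect explanations exist for Utilitarian DMs once nonlinear statistics are allowed. A fixed list can match the best decision tree at every true model, with a size that is optimal up to logarithms. Under smoothness, one sequence of statistics attains the exact optimal rates.

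Several questions remain open. The power of the logarithm in Theorem 1 grows with $K$ and has not been optimized. I do not know whether the rates of Theorem 3 can be attained simultaneously with polynomial precision. The optimal rates for DMs who care about worst-case inputs are not addressed here.

## References

Alberti, G., G. Bouchitté, and G. Dal Maso (2003) "The Calibration Method for the Mumford–Shah Functional and Free-Discontinuity Problems," *Calculus of Variations and Partial Differential Equations*, 16.

Alon, N. (2009) "Perturbed Identity Matrices Have High Rank: Proof and Applications," *Combinatorics, Probability and Computing*, 18.

Alon, N., T. Lee, A. Shraibman, and S. Vempala (2013) "The Approximate Rank of a Matrix and Its Algorithmic Applications," *STOC*.

Blattner, L., S. Nelson, and J. Spiess (2021) "Unpacking the Black Box: Regulating Algorithmic Decisions," arXiv:2110.03443.

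Cohen, A., W. Dahmen, and R. DeVore (2009) "Compressed Sensing and Best $k$-Term Approximation," *Journal of the American Mathematical Society*, 22.

Cristi, A., M. Russo, and J. Zhang (2026) "Moment Ambiguity and the Limits of Robust Stochastic Optimization," arXiv:2609.31090.

DeVore, R., R. Howard, and C. Micchelli (1989) "Optimal Nonlinear Approximation," *Manuscripta Mathematica*, 63.

Donoho, D. and J. Tanner (2005) "Sparse Nonnegative Solution of Underdetermined Linear Equations by Linear Programming," *PNAS*, 102.

Garnaev, A. and E. Gluskin (1984) "The Widths of a Euclidean Ball," *Doklady Akademii Nauk SSSR*, 277.

Gilbert, A., S. Guha, P. Indyk, Y. Kotidis, S. Muthukrishnan, and M. Strauss (2002) "Fast, Small-Space Algorithms for Approximate Histogram Maintenance," *STOC*.

Henrion, D. and J. B. Lasserre (2022) "Graph Recovery from Incomplete Moment Information," *Constructive Approximation*, 56.

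Indyk, P. and E. Price (2011) "K-Median Clustering, Model-Based Compressive Sensing, and Sparse Recovery for Earth Mover Distance," *STOC*.

Jubran, I., E. Sanches Shayda, I. Newman, and D. Feldman (2021) "Coresets for Decision Trees of Signals," *NeurIPS*.

Kashin, B. (1977) "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41.

Kiyani, S., H. Hassani, G. Pappas, and A. Roth (2026) "Robust Decision Making with Partially Calibrated Forecasts," *ICLR*.

Kong, W. and G. Valiant (2017) "Spectrum Estimation from Samples," *Annals of Statistics*, 45.

Stong, R. (1998) "Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with Maximal Contraction," *Discrete & Computational Geometry*, 20.

Tang, R. and Y. Yang (2023) "Minimax Rate of Distribution Estimation on Unknown Submanifolds under Adversarial Losses," *Annals of Statistics*, 51.

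Yang, K. H., N. Yoder, and A. K. Zentefis (2024) "Explaining Models," Working paper, February 12.

Yang, K. H., N. Yoder, and A. K. Zentefis (2026) "Explanations for Robust Decisions," Cowles Foundation Discussion Paper 2552.

## Proofs

Constants $c,C>0$ may change from line to line and depend only on $K,M,\beta,\gamma$. I use the following published results.

- **Lyapunov's theorem.** If $\mu_0$ is atomless, $w:B\to\mathbb R^m$ is integrable and $t\in[0,1]$, then some Borel $E\subseteq B$ has $\int_Ew\,d\mu_0=t\int_Bw\,d\mu_0$.
- **Borsuk–Ulam.** Every odd continuous map $\mathbb S^n\to\mathbb R^n$ has a zero.
- **McShane's extension.** A real $\alpha$-Hölder function on a subset of $\mathbb R^K$, with $0<\alpha\le1$, extends to $\mathbb R^K$ with the same Hölder constant and supremum norm.
- **Garnaev and Gluskin (1984).** For all $m,J\ge1$ there is a subspace $V\subseteq\mathbb R^J$ of dimension at most $m$ such that each $a\in\mathbb R^J$ has some $a'\in V$ with $|a-a'|_\infty\le C|a|\sqrt{\log(2J)/m}$. Here $C$ is absolute.
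- **Stong (1998).** For $\nu\le M$ there is an injection $S:\mathbb Z^\nu\to\mathbb Z^M$ with $|S(s)-S(s')|\le C|s-s'|^{\nu/M}$. This is needed only in Theorem 4, and only when $M>K$.

**Proof of Proposition 1 (Futility of Linear Explainers)** Fix $h\in F$ and partition $X$ into sets $X_1,\dots,X_m$ of probability $1/m$. Put $w_i=(f-h)\mathbf 1_{X_i}$. The vector $\Gamma(f-h)$ lies in the span of the $\Gamma(w_i)$, which has dimension at most $n$. So it equals $\sum_{i\in I}c_i\Gamma(w_i)$ for some $I$ with $|I|\le n$.

The model $g=h+\sum_{i\in I}c_iw_i$ satisfies $\Gamma(g)=\Gamma(f)$ and differs from $h$ with probability at most $n/m$. Expected payoffs under $g$ and $h$ thus differ by at most $2(n/m)\sup|u|$. Let $m\to\infty$. ■

**Proof of Proposition 2 (OLS with the Residual Variance)** If $\Gamma(g)=\Gamma(f)$, then $\Pi g=\Pi f$ and, by Pythagoras, $\|g-\Pi f\|_2=\sigma$. Hence $\|g-f\|_2\le2\sigma$, and Cauchy–Schwarz gives the upper bound.

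For the lower bound, let $\rho$ be the first coordinate of $f-\Pi f$. Apply Lyapunov's theorem with $t=\frac12$ to $|\rho-\sigma|$, $|\rho+\sigma|$ and the first coordinates of a basis of $\Phi$. Let $s=1$ on the resulting set and $s=-1$ elsewhere. Then $se_1\perp\Phi$, so $g=\Pi f+\sigma se_1$ has the same explanation as $f$. Moreover,
$$\|g-f\|_1\ge\mathbb E|\rho-\sigma s|=\tfrac12\mathbb E\big[|\rho-\sigma|+|\rho+\sigma|\big]\ge\sigma.\qquad■$$

**Proof of Theorem 1 (Explanations as Good as the Best Tree)**

*Step 1: A grid.* Let $N=2^L$ be the least power of two with $N\ge18KMkR/\varepsilon$. Cut each input axis at the quantiles of orders $2j/N$, $1\le j<N/2$, of its marginal distribution, and treat each quantile as an interval of its own. This gives at most $N$ *grid intervals*. Each is a single point or has probability at most $2/N$. Pad with empty intervals to make exactly $N$. On one further axis, cut $[-R,R)$ into $N$ equal half-open intervals.

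On each axis, a *dyadic interval* is the union of the grid intervals numbered $i2^l+1,\dots,(i+1)2^l$. A *dyadic box* is a product of $K+1$ dyadic intervals. There are $J\le(2N)^{K+1}$ dyadic boxes, and each point lies in at most $(L+1)^{K+1}$ of them. A box whose sides are unions of consecutive grid intervals is a disjoint union of at most $(2L)^{K+1}$ dyadic boxes.

*Step 2: The statistics.* Take the Garnaev–Gluskin subspace $V\subseteq\mathbb R^J$ with $m=\lceil C_0\delta^{-2}kL^{3K+4}\rceil$, where $C_0$ is fixed in Step 4. Let
$$W=\Big\{\sum_Qa_Q\mathbf 1_Q:a\in V\Big\},$$
where $Q$ runs over the dyadic boxes. The statistics are $|y|_1$ and $\int_0^{y_l}w(x,t)\,dt$, for $l\le M$ and $w$ in a basis of $W$. There are at most $Mm+1$ of them, as required.

*Step 3: Rounding a tree.* Let $\phi\in\mathcal T_{k,R}$. Shrink each side of each box to the union of the grid intervals it contains. The removed part of a side lies in at most two grid intervals, neither a single point. So each box loses probability at most $4K/N$. Round each coordinate of each value toward zero, to a multiple of $2R/N$. The resulting tree $\tilde\phi=\sum_ic_i\mathbf 1_{B_i}$ satisfies
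$$\|\phi-\tilde\phi\|_1\le MR(4Kk+2)/N\le\varepsilon/3.$$

*Step 4: Approximating the absolute residual.* For $l\le M$, let $I_{il}=[\min\{0,c_{il}\},\max\{0,c_{il}\})$ and
$$s_l(x,t)=\sum_i\operatorname{sign}(c_{il})\,\mathbf 1_{B_i\times I_{il}}(x,t).$$
For each $x$ and all but finitely many $t$,
$$\operatorname{sign}(t-\tilde\phi_l(x))=\operatorname{sign}(t)-2s_l(x,t).$$
By Step 1, $s_l=\sum_Qa_Q\mathbf 1_Q$ with $a_Q\in\{0,\pm1\}$ and $|a|^2\le k(2L)^{K+1}$. Hence, if $C_0$ is large enough, some $w_l\in W$ satisfies
$$\sup|w_l-s_l|\le(L+1)^{K+1}\,C\sqrt{k(2L)^{K+1}\log(2J)/m}\le\delta/8.$$
The function $v(x,y)=|y|_1-2\sum_l\int_0^{y_l}w_l(x,t)\,dt$ is a linear combination of the statistics, and
$$v(x,y)-v(x,\tilde\phi(x))=\sum_l\int_{\tilde\phi_l(x)}^{y_l}\big(\operatorname{sign}(t)-2w_l(x,t)\big)\,dt.$$
The $l$th integrand is within $\delta/4$ of $\operatorname{sign}(t-\tilde\phi_l(x))$ for almost every $t$. Therefore, for all $(x,y)$,
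$$
(1-\tfrac\delta4)\,|y-\tilde\phi(x)|_1\le v(x,y)-v(x,\tilde\phi(x))\le(1+\tfrac\delta4)\,|y-\tilde\phi(x)|_1.\tag{5}
$$

*Step 5: Conclusion.* If $\Gamma(g)=\Gamma(f)$, then $\mathbb E\,v(x,g(x))=\mathbb E\,v(x,f(x))$. By (5),
$$
(1-\tfrac\delta4)\,\|g-\tilde\phi\|_1\le(1+\tfrac\delta4)\,\|f-\tilde\phi\|_1.\tag{6}
$$
The triangle inequality and Step 3 give
$$\|g-f\|_1\le\frac{2}{1-\delta/4}\|f-\tilde\phi\|_1\le(2+\delta)\|f-\phi\|_1+\varepsilon.$$
By (3), this proves (4). ■

**Proof of Theorem 2 (Necessary Size)** Let $N=\max\{2n,k\}$ and cut $X$ into $N$ equal slabs $B_i$ along the first axis. Put
$$w_i=\int_{B_i}[\psi(x,e_1)-\psi(x,0)]\,d\mu_0,\qquad V=\Big\{\eta\in\mathbb R^N:\sum_i\eta_iw_i=0\Big\}.$$
Then $\dim V\ge N/2$. For $S\subseteq\{1,\dots,N\}$, let $h^S\in\mathbb R^N$ equal $-1$ on $S$ and $1$ elsewhere.

*Claim.* If $|S|\le k$ and $\eta\in V$, then $|h^S\cdot\eta|\le\frac\delta2|\eta|_1+\varepsilon N|\eta|_\infty$.

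To prove it, normalize $|\eta|_\infty=1$. Let $\phi\in\mathcal T_{k,R}$ equal $e_1$ on the slabs in $S$ and $0$ elsewhere. By Lyapunov's theorem, choose $E_i\subseteq B_i$ of probability $|\eta_i|/N$ over which $\psi(x,e_1)-\psi(x,0)$ integrates to $|\eta_i|w_i$. Switching the value of $\phi$ between $0$ and $e_1$ on $E_i$ changes the explanation by $h_i^S|\eta_i|w_i$.

Obtain $g$ from $\phi$ by switching on the sets $E_i$ with $h_i^S\eta_i>0$. Obtain $f$ by switching on those with $h_i^S\eta_i<0$. Then $\Gamma(g)-\Gamma(f)=\sum_i\eta_iw_i=0$, and
$$\|g-f\|_1=\frac{|\eta|_1}N,\qquad\|f-\phi\|_1=\frac{|\eta|_1-h^S\cdot\eta}{2N}.$$
Now (3) and (4) give $(1+\frac\delta2)\,h^S\cdot\eta\le\frac\delta2|\eta|_1+\varepsilon N$. The same holds for $-\eta$, which proves the claim.

Let $P$ be the orthogonal projection onto $V$. Draw $\sigma$ uniformly from the vectors in $\{0,\pm1\}^N$ with exactly $k$ nonzero entries. The mean of $|P\sigma|^2$ is $(k/N)\operatorname{tr}P\ge k/2$. Fix $\sigma$ such that $\eta=P\sigma$ has $|\eta|^2\ge k/2$.

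With $S_\pm=\{i:\sigma_i=\pm1\}$, we have $\sigma=(h^{S_-}-h^{S_+})/2$. The claim gives
$$|\eta|^2=\sigma\cdot\eta\le\big(\tfrac\delta2\sqrt N+\varepsilon N\big)|\eta|,\qquad\text{so}\qquad\sqrt{k/2}\le\tfrac\delta2\sqrt N+\varepsilon N.$$
If $N\le k/(2\delta^2)$, the right side is at most $\big(\frac1{2\sqrt2}+\frac14\big)\sqrt k<\sqrt{k/2}$, a contradiction. Hence $N>k/(2\delta^2)>k$. It follows that $N=2n$ and $n>k/(4\delta^2)$. ■

The next lemma constructs the index used in Theorem 3.

**Lemma 1.** *Let $\mathcal Q_1,\mathcal Q_2,\dots$ be finite Borel partitions of $X\times Y$, each refining the last, and let $\delta_j>0$. There is a Borel $T:X\times Y\to[0,1]$ with the following property. Let $P,P'$ be probability measures, with $P$ carried by $s$ cells of $\mathcal Q_j$, and let $w$ be Borel with $|w|\le1$. Suppose that $P$ and $P'$ agree on the integrals of $T^m$ and of $wT^m$ for $0\le m\le2s$. Then*
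$$\Big|\int_Qw\,d(P-P')\Big|\le\delta_j\quad\text{for every }Q\in\mathcal Q_j.$$

*Proof.* I construct functions $T_j$ with values in $(0,1)$ that are constant on the cells of $\mathcal Q_j$ and take distinct values $t_Q$ on distinct cells. Choose $T_1$ freely.

Given $T_j$, a nonempty set $S$ of cells and a cell $Q$, Lagrange interpolation gives a polynomial $h_{S,Q}$ of degree less than $|S|$ with $h_{S,Q}(T_j)=\mathbf 1_Q$ on $\bigcup S$. Let $H_S(t)=\lambda\prod_{Q'\in S}(t-t_{Q'})^2$, with $\lambda$ so large that
$$|\mathbf 1_Q-h_{S,Q}(T_j)|\le H_S(T_j)\quad\text{everywhere, for all }Q.$$
There are finitely many such polynomials. Choose $\eta_j>0$, with $\eta_j\le\eta_{j-1}/2$ if $j>1$, such that each of them changes by at most $\delta_j/4$ when its argument moves by at most $2\eta_j$ within $[0,1]$. Then choose $T_{j+1}$ within $\eta_j$ of $T_j$. The limit $T$ satisfies $|T-T_j|\le2\eta_j$ for all $j$.

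Let $S$ be the $s$ cells carrying $P$. The measures agree on the integrals of $H_S(T)$ and $w\,h_{S,Q}(T)$. They therefore agree within $\delta_j/2$ on those of $H_S(T_j)$ and $w\,h_{S,Q}(T_j)$. Since $H_S(T_j)=0$ almost surely under $P$,
$$\Big|\int_Qw\,d(P-P')\Big|\le\Big|\int w\,h_{S,Q}(T_j)\,d(P-P')\Big|+\int H_S(T_j)\,dP'\le\delta_j.\qquad■$$

For $0\le\beta\le1$, write $D=\min\{K/\beta,\ K+M(1-\beta)\}$, with $K/0=\infty$. Then $r(\beta,\gamma)=\gamma/D$.

**Proof of Theorem 3 (One Explainer for All Smoothness Levels)**

*Step 1: The statistics.* Let $Z=X\times[-1,1]^M$. Let $\mathcal Q_j$ consist of the dyadic cubes of side $2^{-j}$ in $Z$, together with the complement of $Z$. Let $\mathcal X_j$ be the dyadic partition of $X$ with the same side. Assign boundaries so that the partitions are nested. Take $T$ from Lemma 1 with $\delta_j=2^{-j^2}$.

For each multi-index $a$, put $w_a(z)=z^a\mathbf 1_Z(z)$, where $z=(x,y)$. Form the following lists:

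- the list $T,T^2,\dots$;
- for each $a$, the list $w_a,w_aT,w_aT^2,\dots$;
- for each $a$, the list of functions $\mathbf 1_Q(x)w_a(z)$, with $Q$ running through $\mathcal X_0,\mathcal X_1,\dots$ in order.

Number these countably many lists so that the first begins with $\mathbf 1_Z$. Place entry $m$ of list $i$ at position $2^{i-1}(2m-1)$. For any fixed finite set of lists, $\Gamma_n$ then reports the first $\lfloor cn\rfloor$ entries of each.

Let $f\in\mathcal H^\beta$ and $\Gamma_n(g)=\Gamma_n(f)$, and let $v$ be $\gamma$-smooth. Let $P$ and $P'$ be the laws of $(x,f(x))$ and $(x,g(x))$. Since $\psi_1=\mathbf 1_Z$, both are carried by $Z$. Both losses are thus bounded by a constant, so we may assume that $n$ is large. This also settles the bound on $\ell_{\mathcal L}$ for $\beta=0$.

*Step 2: The bound on $\ell_\gamma$ for $\beta\le1$.* Let $h=2^{-j}$. Over each cube of $\mathcal X_j$, the range of $f$ has diameter at most $Ch^\beta$. So the graph of $f$ meets at most $Ch^{-K-M(1-\beta)}$ cells of $\mathcal Q_j$. If $\beta>0$, we can also cover $X$ by $Ch^{-K/\beta}$ cubes of side $h^{1/\beta}$, over each of which the graph has diameter at most $Ch$. Hence $P$ is carried by at most $Ch^{-D}$ cells.

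We can therefore choose $j$ with $h\le Cn^{-1/D}$ such that Lemma 1 applies to every $w_a$ of degree less than $\gamma$. On each cube of $\mathcal Q_j$, the function $v$ is within $Ch^\gamma$ of a polynomial of degree less than $\gamma$ with coefficients bounded by $C$. Summing over the cubes gives
$$\Big|\int v\,d(P-P')\Big|\le Ch^\gamma+Ch^{-K-M}2^{-j^2}\le Ch^\gamma\le Cn^{-\gamma/D}.$$

*Step 3: The bound on $\ell_{\mathcal L}$ for $\beta>0$.* Let $q$ be the least even integer with $q\ge\gamma$. Using the third family of lists, choose $h=2^{-j}\le Cn^{-1/K}$ such that
$$
\mathbb E[\mathbf 1_Q(x)\,p(x,g(x))]=\mathbb E[\mathbf 1_Q(x)\,p(x,f(x))]\tag{7}
$$
for all $Q\in\mathcal X_j$ and all polynomials $p$ of degree at most $q\lceil\beta\rceil$.

Let $f_Q$ be the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$ at the center $x_Q$ of $Q$. Then $|f-f_Q|\le Ch^\beta$ on $Q$. Apply (7) to $p=|y-f_Q(x)|^q$, sum over $Q$, and use the triangle inequality. This gives
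$$\|g-f\|_q\le Ch^\beta.\tag{8}$$
With $q=2$, (3) and (8) prove the bound on $\ell_{\mathcal L}$.

*Step 4: The bound on $\ell_\gamma$ for $\beta>1$.* If $\gamma\le1$, then (8) gives
$$\Big|\int v\,d(P-P')\Big|\le\mathbb E|g-f|^\gamma\le Ch^{\beta\gamma}.$$
If $\gamma>1$, let $\rho_Q$ be $v$ minus its Taylor polynomial of degree $\lceil\gamma\rceil-1$ at $z_Q=(x_Q,f(x_Q))$. By (7), replacing $v$ by $\rho_Q$ over each $Q$ leaves $\int v\,d(P-P')$ unchanged. We have $|\nabla\rho_Q(z)|\le C|z-z_Q|^{\gamma-1}$, and $f$ is Lipschitz. So for $x\in Q$,
$$|\rho_Q(x,g(x))-\rho_Q(x,f(x))|\le C\big(h+|g(x)-f(x)|\big)^{\gamma-1}|g(x)-f(x)|.$$
By (8), the expectation of the right side is at most $C(h^{\beta+\gamma-1}+h^{\beta\gamma})$. In both cases, $|\int v\,d(P-P')|\le Cn^{-r(\beta,\gamma)}$, and (2) completes the proof. ■

The last lemma handles both kinds of explainer in Theorem 4.

**Lemma 2.** *Let $\mu_0$ be atomless, $f_0\in F$ and $N>n$. Let $b_1,\dots,b_N\in F$ vanish outside disjoint Borel sets $B_1,\dots,B_N$, and put $f_t=f_0+\sum_it_ib_i$ for $t\in[-1,1]^N$. Let $\Gamma$ have size $n$, and suppose that it is a moment explainer or that $t\mapsto\Gamma(f_t)$ is continuous. Then there are $t$, a model $g$ with $\Gamma(g)=\Gamma(f_t)$, and a set $I$ of at least $N-n$ indices such that:*

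1. *$g(x)\in\{f_t(x),f_{-t}(x)\}$ for all $x$;*
2. *for $i\in I$, we have $|t_i|=1$ and $g=f_{-t}$ on $B_i$.*

*Proof.* For $\theta\in\mathbb S^n$, the polynomial $p_\theta(s)=\sum_{j=0}^n\theta_js^j$ has at most $n$ roots. By compactness, the $(n+1)$st smallest of $|p_\theta(1)|,\dots,|p_\theta(N)|$ is at least some $\eta>0$ for all $\theta$. Let $\tau_i(\theta)$ be $p_\theta(i)/\eta$ truncated to $[-1,1]$. The map $\tau$ is odd and continuous, and $I(\theta)=\{i:|\tau_i(\theta)|=1\}$ has at least $N-n$ elements.

In the continuous case, Borsuk–Ulam gives $\theta$ with $\Gamma(f_{\tau(\theta)})=\Gamma(f_{-\tau(\theta)})$. Take $t=\tau(\theta)$, $g=f_{-t}$ and $I=I(\theta)$.

In the moment case, let $w_i=\int_{B_i}[\psi(x,f_0+b_i)-\psi(x,f_0-b_i)]\,d\mu_0$. Borsuk–Ulam gives $\theta$ with $\sum_i\tau_i(\theta)w_i=0$. Take $I=I(\theta)$ and $t_i=\operatorname{sign}\tau_i(\theta)$, with $t_i=1$ if $\tau_i(\theta)=0$. By Lyapunov's theorem, choose $E_i\subseteq B_i$ over which the same integrand has integral $|\tau_i(\theta)|w_i$, with $E_i=B_i$ for $i\in I$. Let $g=f_{-t}$ on $\bigcup_iE_i$ and $g=f_t$ elsewhere. Then $\Gamma(f_t)-\Gamma(g)=\sum_i\tau_i(\theta)w_i=0$. ■

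**Proof of Theorem 4 (Optimality of the Rates)**

*Step 1: Boxes.* Let $1/\epsilon$ be a positive integer, let $\nu=\min\{K,M\}$, and let $c_0\le1$ be a small constant. Define $L$ and $\kappa$ as follows.

- If $\beta\ge1$, set $L=1$ and $\kappa=c_0\epsilon^\beta$.
- If $\beta<1$, set $\alpha=\max\{\beta,\nu/M\}$, $L=\lfloor\epsilon^{-(1-\beta)/\alpha}\rfloor$ and $\kappa=c_0\epsilon$.

Put $h=\epsilon/L$. In both cases, $\kappa\le c_0h^\beta$ and $\kappa\le\epsilon$.

Cut $X$ into cubes of side $\epsilon$, and call the concentric half-size cube in each a *block*. Cut each block into $L^\nu$ congruent pieces along its first $\nu$ axes, indexed by $s\in\{0,\dots,L-1\}^\nu$. Let $B_1,\dots,B_N$ be the concentric half-size boxes of all these pieces, and write $s_i$ for the index of $B_i$.

There are $N=\epsilon^{-K}L^\nu$ boxes, each of probability $4^{-K}/N$. Boxes in different blocks are at least $\epsilon/2$ apart. Distinct boxes in one block are at least $h|s_i-s_j|_\infty/4$ apart. For $\beta<1$, checking the cases $\nu=K$ and $\nu=M$ shows that $K+\nu(1-\beta)/\alpha=D$. Hence $N\ge c\epsilon^{-D}$.

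We can therefore choose $\epsilon$ so that $N\ge2n$, with $\epsilon\ge cn^{-1/D}$ if $\beta<1$ and $\epsilon\ge cn^{-1/K}$ if $\beta\ge1$.

*Step 2: Models.* If $\beta\ge1$, let $f_0=0$ and $y_i=0$. If $\beta<1$, take Stong's injection $S$, translated so that $S(0)=0$, and set $f_0=y_i:=3\kappa S(s_i)$ on $B_i$. For distinct boxes in one block, with $d=|s_i-s_j|_\infty\in[1,L]$,
$$3\kappa\le|y_i-y_j|\le C\kappa d^\alpha\le C\kappa L^\alpha(d/L)^\beta\le Cc_0(hd)^\beta.$$
Also $|y_i|\le C\kappa L^\alpha\le Cc_0\epsilon^\beta$. By the separations in Step 1, $f_0$ has supremum and $\beta$-Hölder constant at most $Cc_0$ on $\bigcup_iB_i$. Extend each coordinate to $X$ by McShane's theorem, or by zero if $\beta=0$.

Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube. Let $b_i$ be $\kappa e_1$ times its affine rescaling to $B_i$. For $t\in[-1,1]^N$ and $j\le\lceil\beta\rceil$, the derivatives of order $j$ of $\sum_it_ib_i$ are at most $C\kappa h^{-j}\le Cc_0h^{\beta-j}$. So every $f_t=f_0+\sum_it_ib_i$ lies in $\mathcal H^\beta$ once $c_0$ is small enough. Take $t$, $g$ and $I$ from Lemma 2, and note that $|I|\ge N/2$.

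*Step 3: A payoff.* Let $\lambda=\epsilon$ if $\beta\ge1$ and $\gamma>1$, and let $\lambda=\kappa$ otherwise. Let $\chi_i$ be a rescaling of a fixed smooth cutoff that equals 1 on the block containing $B_i$ and is supported in the interior of the surrounding $\epsilon$-cube. Fix a smooth $\zeta:Y\to\mathbb R$ with $\zeta(y)=y\cdot e_1$ for $|y|\le1$ and support in $\{|y|<3/2\}$. Define
$$v(x,y)=c_1\lambda^\gamma\sum_{i\in I}t_i\,\chi_i(x)\,\zeta\Big(\frac{y-y_i}{\lambda}\Big).$$
Two boxes can share a block only if $\beta<1$, and then $|y_i-y_j|\ge3\lambda$. So the terms have disjoint supports. Since $\lambda\le\epsilon$, the derivatives of $v$ of order $j\le\lceil\gamma\rceil$ are at most $Cc_1\lambda^{\gamma-j}$. Thus $v$ is $\gamma$-smooth for a small constant $c_1$.

Outside the boxes, $g=f_t$. On $B_i$, both models lie within $\kappa\le\lambda$ of $y_i$, so only the $i$th term of $v$ can be nonzero. Therefore
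$$\mathbb E[v(x,f_t(x))-v(x,g(x))]=2c_1\lambda^{\gamma-1}\sum_{i\in I}\mathbb E|b_i|\ge c\lambda^{\gamma-1}\kappa.$$
The right side has order $\epsilon^\gamma$ if $\beta<1$. If $\beta\ge1$, it has order $\epsilon^{\beta\gamma}$ for $\gamma\le1$ and $\epsilon^{\beta+\gamma-1}$ for $\gamma>1$. By (2) and the choice of $\epsilon$, we obtain $\ell_\gamma(f_t|\Gamma)\ge cn^{-r(\beta,\gamma)}$.

*Step 4: The class $\mathcal L$.* For any $\beta\ge0$, repeat Steps 1 and 2 with $L=1$, $f_0=0$, $\kappa=c_0\epsilon^\beta$ and $1/\epsilon=\lceil(2n)^{1/K}\rceil$. By (3),
$$\ell_{\mathcal L}(f_t|\Gamma)\ge\|f_t-g\|_1\ge2\sum_{i\in I}\mathbb E|b_i|\ge c\kappa\ge cn^{-\beta/K}.\qquad■$$
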